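# Tuned shrinkage can dominate Firth's correction: a finite-sample Stein effect in logistic regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Firth's correction (FC) keeps logistic regression estimates finite under separation, and tuned ridge regression has been proposed to lower its mean squared error (MSE). We ask whether the MSE of FC can be lowered for all values of the coefficients at once. For $K\ge2$ continuous covariates we prove that it can, and by a large factor. With probability tending to one over the design, there is an estimator whose exact MSE is below that of FC at every coefficient vector, including those under which separation is almost certain. At any prespecified target its information-weighted MSE is less than $2/(K+1)$ times that of FC. Near the target it agrees to first order with an explicit James–Stein rule. The asymptotic normal model cannot decide this question: in saturated models, which have the same kind of limit, FC is exactly a posterior mean and cannot be improved in any dimension.

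***Keywords:*** Logistic regression; Firth's correction; Separation; Ridge regression; Admissibility; Stein effect; Mean squared error.

## 1 Introduction

The coefficients of a logistic model are commonly estimated by maximum likelihood (ML). When a hyperplane separates events from non-events, the ML estimate does not exist [1]. Such outcomes always have positive probability, so ML has no finite mean squared error (MSE). The usual remedy is Firth's correction (FC) [2, 3], which removes the leading bias term and is finite for every design of full rank [4].

Šinkovec, Geroldinger, Heinze and Blagus [5] asked whether tuned ridge regression (RR) can estimate the coefficients with smaller MSE than FC. In their simulations the answer changed from one scenario to another. Since the true scenario is unknown, one would like an estimator that gains substantially somewhere and loses nowhere.

For three or more normal means, the James–Stein estimator does this [6]. Its analogues are widely used in logistic regression, justified by the normal approximation [7, 8]. Admissibility in logit models has been studied through second-order expansions at a fixed parameter value [9]. Neither approach covers coefficients for which separation is likely. Exact results have pointed the other way. Blagus and Goeman [10], who studied RR estimates of event probabilities, found that every fixed amount of shrinkage is harmful somewhere. Gutmann [11] showed that combining independent problems with finite sample spaces produces no Stein effect.

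In this paper we prove an exact Stein effect for logistic regression with continuous covariates. The full James–Stein gain can be obtained without exceeding the MSE of FC anywhere. We also show that no gain is possible in saturated models, the class studied theoretically in [5].

Section 2 defines the estimators and Section 3 states the results. Two examples and a discussion follow. All proofs are in Additional file 1.

## 2 Methods

Let $y_1,\dots,y_N\in\{0,1\}$ be independent outcomes with covariates $z_i\in\mathbb R^K$. Put $x_i=(1,z_i)$ and $p=K+1$. The model is
$$P_\beta(y)=\exp\{t(y)\cdot\beta-F(\beta)\},\qquad t(y)=\sum_i y_ix_i,\qquad F(\beta)=\sum_i\log(1+e^{x_i\cdot\beta}),$$
with $\beta\in\mathbb R^p$. Its information matrix is $I(\beta)=\sum_iw(x_i\cdot\beta)x_ix_i^T$, where $w(\eta)=e^\eta/(1+e^\eta)^2$.

### 2.1 Firth's correction

The FC estimate $\delta_y$ is a global maximizer of $P_\beta(y)\det I(\beta)^{1/2}$. Ties may be broken in any way. As in [5], an estimator $\delta'$ is assessed by
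$$\mathrm{MSE}(\beta,\delta')=\sum_yP_\beta(y)\,(\delta'_y-\beta)^T\mathbf B(\delta'_y-\beta).$$
We take the weight matrix $\mathbf B$ to be positive definite. The design is held fixed, and the sum runs over all $2^N$ outcomes, separated or not.

### 2.2 Tuned shrinkage

Fix a target $\beta^\circ\in\mathbb R^p$ and let $S=(N\mathbf B)^{-1/2}\{t(y)-\nabla F(\beta^\circ)\}$ be the standardized score there. Following the normal theory [6, 12], define for $K\geq 2$
$$\delta^{JS}=\delta-\min\Big\{1,\frac{K-1}{|S|^2}\Big\}(N\mathbf B)^{-1/2}S .$$
If $\mathbf B$ is the information per observation at $\beta^\circ$, this rule multiplies $\delta-\beta^\circ$, to first order, by $\{1-(K-1)/|S|^2\}_+$.

The rule itself does not dominate FC. Take $\beta^\circ=0$ and $\beta=\sigma v$, with all $x_i\cdot v\ne0$. As $\sigma\to\infty$, one separated outcome becomes certain, and the excess MSE grows like a positive multiple of $\sigma\sum_i|x_i\cdot v|$. The question is whether such losses can be removed while the gain is kept.

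## 3 Results

We assume that the design is drawn as follows.

**Condition 1.** The $z_i$ are independent, with a common density $f$ that is continuous almost everywhere and satisfies $f(z)\le Ce^{-|z|/C}$ for some $C$.

This includes every nonsingular normal distribution and the uniform distribution on any convex body. Let $\mathcal I=E\{w(x_1\cdot\beta^\circ)x_1x_1^T\}$.

**Theorem 1.** *Assume Condition 1 with $K\ge2$. Fix $\beta^\circ$, $\mathbf B$, $\varepsilon>0$ and $R_0<\infty$. Outside a set of designs whose probability tends to zero as $N\to\infty$, there is an estimator $\delta^*$ such that*

1. $\mathrm{MSE}(\beta,\delta^*)<\mathrm{MSE}(\beta,\delta)$ *for every $\beta\in\mathbb R^p$;*
2. $N\,E_\beta|\delta^*-\delta^{JS}|^2\le\varepsilon$ *whenever $|\beta-\beta^\circ|\le R_0/\sqrt N$.*

*For $K=1$ the same holds with statement 1 alone.*

**Corollary 1.** *If $K\ge2$ and $\mathbf B=\mathcal I$, then $\delta^*$ can be chosen so that, in addition,*
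$$\mathrm{MSE}(\beta^\circ,\delta^*)<\frac{2}{K+1}\,\mathrm{MSE}(\beta^\circ,\delta).$$

A model is *saturated* if the $x_i$ take exactly $p$ distinct values and these are linearly independent. Here the conclusion is reversed.

**Theorem 2.** *In a saturated model with arbitrary group sizes, FC is the posterior mean of $\beta$ under a proper prior with finite second moments. Every other estimator, randomized or not, has strictly larger MSE than FC at some $\beta$.*

The prior is built from the Landau distribution. Eaton, Morris and Rubin [13] used this distribution to show that the multinomial likelihood ratio test is Bayes, and Letac [14] used it to construct dual exponential families.

## 4 Examples

Consider 15 independent standard normal covariates and $\beta^\circ=0$. Then $\mathcal I$ is a quarter of the identity, so $\mathbf B=\mathcal I$ weights all coefficients equally. To first order, $\delta^{JS}$ is RR with all coefficients penalized and
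$$\lambda=\frac N4\cdot\frac{14}{(|S|^2-14)_+}.$$
For large $N$, a modification of this rule has less than one eighth of the MSE of FC at $\beta=0$, and smaller MSE than FC everywhere else.

By contrast, the univariable model for the endometrial cancer data in [5] is saturated. The FC log odds ratio of 4.34 reported there is therefore an exact posterior mean. For this design, no tuning by cross-validation, information criteria or the bootstrap can improve on FC uniformly.

## 5 Discussion

The difference between the two theorems arises close to separation. A large continuous design contains small clusters of points on which FC cannot be a posterior mean. The nearly separated outcomes that split these clusters leave room for improvement. We show that this room can pay for the losses caused by shrinkage on ordinary outcomes. The argument is a discrete relative of Brown's link between inadmissibility and transience [15], and it borrows the method of random paths from electrical network theory [16].

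Theorem 1 has limits. The number of covariates is fixed, the intercept is shrunken along with the slopes, and designs that mix continuous and categorical covariates are not covered. The proof gives no practical bound on the required $N$ and no practical algorithm for $\delta^*-\delta^{JS}$. Interval estimation is not addressed.

## 6 Conclusions

Whether shrinkage can uniformly improve on FC depends on the covariates. In saturated models it never can. With two or more continuous covariates and a large sample, the James–Stein gain is available at no cost in MSE for any value of the coefficients.

---

# Additional file 1: Theoretical results

## S1 Informal discussion

Changing the estimate at one outcome can turn a loss there into a slightly larger loss at a neighbouring outcome. Repeating this passes the loss along a path. The path must end in a *sink*, a set of outcomes on which FC can be improved outright. We find of order $N^K$ sinks and reach them by paths whose steps are short and which rarely overlap. Formal statements come first and their proofs follow in S3.

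## S2 Formal derivation

The positive constants $c$ and $C$ do not depend on $N$ and may change from line to line. Put
$$\Delta(g,\beta)=\mathrm{MSE}(\beta,\delta+g)-\mathrm{MSE}(\beta,\delta)=E_\beta\{g^T\mathbf Bg+2g^T\mathbf B(\delta-\beta)\},$$
which is convex in $g$. Further, let
$$L_y=\max_\beta P_\beta(y)\det I(\beta)^{1/2},\qquad q_y(\beta)=P_\beta(y)/L_y,$$
$$D(y,y')=\{t(y')-t(y)\}\cdot(\delta_{y'}-\delta_y),\qquad \mathrm{KL}(b,\beta)=F(\beta)-F(b)-\nabla F(b)\cdot(\beta-b).$$

### S2.1 Paths

A *sink* is a non-empty set $\mathcal S$ of outcomes, with vectors $U_y$, such that
$$\sum_{y\in\mathcal S}q_y(\beta)\,U_y\cdot(\delta_y-\beta)\le-\sum_{y\in\mathcal S}q_y(\beta)\quad\text{for all }\beta.\tag{S1}$$

**Lemma 1.** *Let $y^0,\dots,y^J$ be a random sequence of outcomes that ends in a random sink $(\mathcal S,U)$. Let $\rho_0,\dots,\rho_{J-1}\in(0,1/2]$ and $\rho_J=0$. Put $a_0=1$ and $a_j=a_{j-1}e^{D(y^{j-1},y^j)}/(1-\rho_j)$. Suppose that for every $y$,*
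$$E\Big[\sum_{j<J}\frac{a_j}{\rho_j}|t(y^{j+1})-t(y^j)|^2\,1\{y^j=y\}+4a_J|U_y|^2\,1\{y\in\mathcal S\}\Big]\le\Gamma L_y.\tag{S2}$$
*Then some $g$ satisfies $\Delta(g,\beta)\le-(c_B/\Gamma)E\,q_{y^0}(\beta)$ for all $\beta$, where $c_B$ is the smallest eigenvalue of $\mathbf B$.*

### S2.2 Sinks

Write $z=(u,z')$, where $z'\in\mathbb R^{K-1}$ is absent if $K=1$. Theorem 1 is invariant under affine changes of the covariates, with $\beta^\circ$ and $\mathbf B$ transformed accordingly. By Fubini's theorem and a translation, we may assume that $f$ is positive and continuous at $0$, and continuous at almost every point of $\{u=0\}$. By a reflection, we may assume that the $u$-coefficient of $\beta^\circ$ is at most $0$.

A *direction* is a vector $v=(v_0,1,v')$ with $(v_0,v')\in(7/N)\mathbb Z^K$ and $|(v_0,v')|\le\varepsilon_0$, where $\varepsilon_0$ is a small constant. Put $d_i=Nx_i\cdot v$. We call $(1,d_i,z_i')$ the *fine coordinates* and $\{|d|\le3\}$ the *window* of $v$. The density of $(d_i,z_i')$ is at most $(C/N)e^{-|z'|/C}$. It is at least $c/N$ on $\{|d|\le cN,\ |z'|\le c\}$. Fix affinely independent points $\zeta_1,\dots,\zeta_K$ in $\{|z'|<c\}$.

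We call $v$ *$n$-special* if its window contains exactly the following observations, each within distance $e^{-4n}$ of the stated value of $(d,z')$:

- $\lceil e^n\rceil$ observations at each of $(-1,\zeta_1)$ and $(1,\zeta_1)$;
- $\lceil e^{3n}\rceil$ observations at each of $(-2,\zeta_1),\dots,(-2,\zeta_K)$.

We call $v$ *$\Lambda$-regular* if the observations outside its window satisfy:

- **(R1)** $1+|z_i'|^2\le\Lambda|d_i|$ for each $i$, $\ \sum d_i^{-2}\le\Lambda$, and $\sum d_i^2\le\Lambda N^3$.
- **(R2)** For every $s\in[\Lambda,N/\Lambda]$ and every affine function $H$, at least $s/\Lambda$ of them have $|d_i|\le s$ and $d_iH(z_i')\le0$.

**Lemma 2.** *Let $v$ be $\Lambda$-regular and let $\eta_i=ad_i+H(z_i')$, where $H$ is affine with coefficient norm $|H|$. Put $\mathcal L=\sum\log(1+e^{-\operatorname{sign}(d_i)\eta_i})$. Then*
$$\sum w(\eta_i)\,|(1,d_i,z_i')|^2\le C(1+|H|+\mathcal L)^{C}.$$
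*Both sums run over the observations outside the window, and $C$ depends only on $\Lambda$.*

**Lemma 3.** *For every $\Lambda$ there are $n$ and $C$ with the following property. Every $n$-special, $\Lambda$-regular direction $v$ has a sink $\mathcal S_v$ such that, for $y\in\mathcal S_v$:*

- *$y_i=1\{d_i>0\}$ outside the window;*
- *$|U_y|\le C$ and $L_y\ge1/(CN)$;*
- *$x_i\cdot\delta_y=ad_i+H(z_i')$ with $1\le a\le C$ and $|H|\le C$.*

### S2.3 From the target to a sink

For $|b-\beta^\circ|\le1$ and a direction $v$, consider the curve
$$\beta(\sigma)=(1-\sigma)_+b+\sigma v,\qquad0\le\sigma\le N/m_0,\qquad m_0=\lceil(\log N)^{1/4}\rceil.$$
At a point of this curve put $\bar\sigma=\max(1,\sigma)$, $m=N/\bar\sigma$ and $\eta_i=x_i\cdot\beta(\sigma)$. Define the matrix $A$ by
$$\xi_i=Ax_i=(1,\ \bar\sigma x_i\cdot v,\ z_i').$$
Then $\det A=\bar\sigma$ and $\|A^{-1}\|\le C$. The number $m$ is an effective sample size.

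Given $\kappa>0$, we call $v$ *smooth* if the following hold for all such $b$ and $\sigma$:

- **(a)** For $|h|\le\alpha$, the matrix $\sum w(\eta_i+\xi_i\cdot h)\xi_i\xi_i^T$ has eigenvalues at least $c_0m$, and $\sum w(\eta_i+\xi_i\cdot h)|\xi_i|^4\le m/c_0$.
- **(b)** $\sum w(\eta_i)\{1-\cos(\omega\cdot\xi_i)\}\ge c_0m\min(1,|\omega|^2)$ for $|\omega_1|\le\pi$ and $|\omega|\le C_\kappa$.
- **(c)** $|\sum w(\eta_i)\eta_i|\le\kappa m$ if $\sigma\ge C_\kappa$.

A direction is *good* if it is smooth, $\Lambda$-regular and $n$-special, with $n$ from Lemma 3.

**Lemma 4.** *There are $\alpha,c_0>0$, depending only on $f$ and $\beta^\circ$, such that the following holds for every $\kappa$, all small enough $\varepsilon_0$ and all large enough $C_\kappa$. With probability at least $1-C/\Lambda-o(1)$, at least $cN^K$ directions are good. The constant $C$ does not depend on $\Lambda$.*

**Lemma 5.** *Let $v$ be good, $\beta=\beta(\sigma)$ and $N$ large.*

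*(i) If $|A\{t(y)-\nabla F(\beta)\}|\le3$, then $\delta_y=\beta+A^Th$ with $|h|\le C/m$, and $L_y\asymp P_\beta(y)m^{p/2}/\bar\sigma$. Any two such outcomes satisfy $D(y,y')\le C|A\{t(y')-t(y)\}|^2/m$. These constants depend only on $\alpha$, $c_0$ and $p$.*

*(ii) If $t^*$ has an integer first coordinate and $|A\{t^*-\nabla F(\beta)\}|\le1$, then*
$$P_\beta\big[t_1(y)=t_1^*,\ |A\{t(y)-t^*\}|\le\kappa\big]\ge c\,m^{-p/2}.$$

These lemmas give the main step.

**Proposition 1.** *Let $K\ge2$ and let $1/\kappa$ be a large integer, depending only on $f$ and $\beta^\circ$. On the event of Lemma 4, for every $R\ge1$ and $N\ge N_0(R)$, there is $g_0$ such that for all $\beta\in\mathbb R^p$,*
$$N\Delta(g_0,\beta)\le-cR^{p-2}\,E_b\exp\{-\mathrm{KL}(b,\beta)-C|\beta-b|\}.$$
*Here $b$ is uniform on the ball $|b-\beta^\circ|\le R/\sqrt N$, and $c$ and $C$ do not depend on $R$.*

We also need the usual asymptotics of FC, including convergence of second moments.

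**Lemma 6.** *The following hold on events of probability tending to one. We have $\sqrt N(\delta-\beta^\circ)=\mathcal I^{-1}\mathbf B^{1/2}S+o(1)$ uniformly over outcomes with $S$ in a bounded set. Under $\beta=\beta^\circ+h/\sqrt N$, uniformly for bounded $h$, the vector $\mathbf B^{1/2}S$ converges in law to $N(\mathcal Ih,\mathcal I)$, and $N|\delta-\beta|^2$ is uniformly integrable.*

## S3 Proofs

**Proof of Lemma 1.** Write $t=t(y)$ and $t'=t(y')$. Evaluating the penalized likelihood of $y$ at $\delta_{y'}$ gives $L_y\ge L_{y'}e^{(t-t')\cdot\delta_{y'}}$. Hence $e^{D(y,y')}q_{y'}\ge q_y\,e^{(t'-t)\cdot(\beta-\delta_y)}$, and $e^s\ge1+s$ yields
$$q_y\,(t-t')\cdot(\delta_y-\beta)\le e^{D(y,y')}q_{y'}-q_y.\tag{S3}$$
Define
$$V_y=\sum_{j<J}a_j\{t(y^j)-t(y^{j+1})\}1\{y^j=y\}+2a_JU_y1\{y\in\mathcal S\},$$
$$W_y=\sum_{j<J}\rho_ja_j1\{y^j=y\}+a_J1\{y\in\mathcal S\}.$$
Sum (S3) along the path with weights $a_j$, and add $2a_J$ times (S1). The sum telescopes to give
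$$\sum_yq_yV_y\cdot(\delta_y-\beta)\le-\tfrac12q_{y^0}-\sum_yq_yW_y.$$
By the Cauchy–Schwarz inequality and (S2), $|EV_y|^2\le\Gamma L_y\,EW_y$. Take $g_y=c_B\mathbf B^{-1}EV_y/(\Gamma L_y)$. The quadratic term of $\Delta$ is then at most $(c_B/\Gamma)\sum q_yEW_y$. The linear term is at most $-(c_B/\Gamma)(Eq_{y^0}+2\sum q_yEW_y)$. ∎

**Proof of Lemma 2.** By (R1) it suffices to bound $\sum w(\eta_i)d_i^2$. Put $T=1+|H|+\mathcal L$ and $s=5\Lambda T$. If $s>N/\Lambda$, the bound follows from $\sum d_i^2\le\Lambda N^3$.

Otherwise we must have $a>1/s$. Indeed, if $a\le1/s$, each observation counted in (R2) has $\operatorname{sign}(d_i)\eta_i\le1$ and adds more than $1/4$ to $\mathcal L$. This would give $\mathcal L>T$.

Consequently $|\eta_i|\ge|d_i|/s-T(\Lambda|d_i|)^{1/2}\ge|d_i|/(2s)$ once $|d_i|\ge4\Lambda T^2s^2$. Since $w(\eta)\le e^{-|\eta|}$, we get $w(\eta_i)d_i^4\le CT^{16}$ for all $i$. Now use $\sum d_i^{-2}\le\Lambda$. ∎

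**Proof of Lemma 3.** Limits are taken as $n\to\infty$, uniformly over all designs, of any size, in which $v$ is $n$-special and $\Lambda$-regular.

*Step 1: the outcomes.* Let $e_1,\dots,e_p$ be the standard basis. Apply to the fine coordinates the linear map that sends $(1,-1,\zeta_1)$ to $e_1$ and $(1,-2,\zeta_l)$ to $e_{l+1}$. Call the result $\tilde\xi_i$ and write the predictor as $nd_i+\tilde\xi_i\cdot h$. For observations with $d_i>0$, exchange event and non-event and reverse the sign of the predictor. This changes neither the likelihood nor the information.

Put $e_0=2e_2-3e_1$. The window now consists of groups $l=0,\dots,p$. Their predictors are approximately $-n+e_l\cdot h$ for $l=0,1$, and $-2n+h_l$ for $l\ge2$. Treating these as exact changes the log-likelihood and the information by $O\{e^{-n}(n+|h|)\}=o(1)(1+|h|)$.

Let $\mathcal K=\{k\in\mathbb Z^{p+1}:k_0,k_1\ge1\}$ and $\mu=\lceil e^{3n}\rceil/(1+e^{2n})$, so that $\mu\to\infty$. For $k\in\mathcal K$ and large $n$, choose an outcome $y(k)$ with $k_l$ events in groups $l=0,1$, with $\lfloor\mu\rfloor+k_l$ events in groups $l\ge2$, and with none outside the window. Up to a constant, its likelihood is $e^{\tau(k)\cdot h}$ times a function not depending on $k$, where $\tau(k)\to\sum_lk_le_l$. Let $h(k)$ be its FC estimate.

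*Step 2: the limit of FC.* Put $G(\theta)=e^\theta+e^{-3\theta}$ and $\Phi=G-\frac12\log G''$. We claim that for fixed $k$, $h(k)$ is bounded, and every limit point of $h_1(k)$ maximizes
$$(k_1-3k_0)\theta-\Phi(\theta).\tag{S4}$$

Let $Q(h)$ be the log-likelihood plus $\frac12\log(\det I/\mu^{p-1})$. After dropping constants, the log-likelihood has three parts.

- Group $l\in\{0,1\}$ contributes $k_le_l\cdot h-G_l$, where $G_l=\lceil e^n\rceil\log(1+e^{e_l\cdot h-n})\to e^{e_l\cdot h}$. Its total weight $\sum w$ is at most $G_l$. By concavity, $k_le_l\cdot h-G_l/2\le C-c|e_l\cdot h|$.
- Group $l\ge2$ contributes $0$ at $h_l=0$, and at most $C|h_l|-c\mu\min(h_l^2,|h_l|)$ in general. Its total weight is at most $\mu e^{|h_l|}$.
- The other observations contribute $-\mathcal L$. For bounded $h$ their predictors are at most $-n|d_i|/2$, by (R1). Hence $\mathcal L$ and their information tend to zero locally uniformly.

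Hadamard's inequality and Lemma 2 give
$$\log(\det I/\mu^{p-1})\le\sum_{l\ge2}|h_l|+C\log(2+|h|+\mathcal L+G_0+G_1).$$
Therefore
$$Q(h)\le C-c|h_1|+\sum_{l\ge2}\{C|h_l|-c\mu\min(h_l^2,|h_l|)\}+C\log(1+|h|)+o(1)|h|.$$
Since $Q(0)\ge-C$, the maximizers are bounded and $h_l(k)\to0$ for $l\ge2$. If $h\to(\theta,0,\dots,0)$, then $\det I/\mu^{p-1}\to G''(\theta)$, so $\limsup Q(h)$ is at most (S4). Also $Q(\theta,0,\dots,0)$ converges to (S4). This proves the claim.

*Step 3: FC is not close to a posterior mean.* Call $M$ an exponential sum if $M(\tau)=\sum_rc_re^{\tau\cdot h^r}$, with finitely many terms and all $c_r>0$. We claim that there are a finite set $\mathcal K_0\subset\mathcal K$ and $\varepsilon_1>0$ such that, for all large $n$, every exponential sum satisfies
$$\max_{k\in\mathcal K_0}|\nabla\log M(\tau(k))-h(k)|\ge\varepsilon_1.\tag{S5}$$

Suppose not. Then along some sequence $n\to\infty$ there are designs and sums $M_n$ with $\nabla\log M_n(\tau(k))-h(k)\to0$ for every $k$. Normalize $M_n$ to equal 1 at one of the points $\tau(k)$. Since $\log M_n$ is convex and each $h(k)$ is bounded, $\log M_n(\tau(k))$ is bounded for each $k$.

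The points $\sum k_le_l$ have convex hull $\mathbb R^p$, so $\log M_n$ is locally uniformly bounded on $\mathbb R^p$. Also $|M_n(\tau)|\le M_n(\operatorname{Re}\tau)$ for complex $\tau$. By Montel's theorem, a subsequence converges to an entire function $M$ that is positive on $\mathbb R^p$.

Put $\phi(s)=M(s,2,0,\dots,0)$. This function is log-convex on $\mathbb R$ and satisfies $|\phi(s)|\le\phi(\operatorname{Re}s)$. Taking $k=(1,s+3,0,\dots,0)$ in (S4) gives
$$\Phi'\{\phi'(s)/\phi(s)\}=s\quad\text{for }s=0,1,2,\dots\tag{S6}$$

The function $\Phi'$ is meromorphic, and $\Phi'(\theta)-e^\theta$ is bounded on a right half-plane. By Rouché's theorem there is an integer $s_0$ such that, for $\operatorname{Re}s\ge s_0$, the equation $\Phi'(\theta)=s$ has exactly one root $\theta(s)$ with $|\theta-\log s|<1$. This root is holomorphic in $s$. For large real $s$ every real root lies in that disc, because $\Phi'$ is bounded above on each left half-line. Hence $\phi'(s)-\theta(s)\phi(s)$ vanishes at all large integers.

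By log-convexity, $(\log\phi)'(x)\le1+\log(x+1)$ for large real $x$, so $\phi(x)\le x^xe^{Cx}$. By Cauchy's estimate, $|\phi'(s)|$ obeys the same kind of bound with $x=\operatorname{Re}s$. Moreover $|s^{-s}|\le x^{-x}e^{\pi|\operatorname{Im}s|/2}$. Thus
$$\big|s^{-s}\{\phi'(s)-\theta(s)\phi(s)\}\big|\le C\exp(C\operatorname{Re}s+2|\operatorname{Im}s|).$$

Carlson's theorem [17, §9.2] states that a holomorphic function of exponential type on a right half-plane, of type less than $\pi$ on its boundary, is zero if it vanishes at the integers there. So $\phi'/\phi=\theta$ on a half-plane, and (S6) extends to the complex plane by analytic continuation.

It follows that the meromorphic function $\phi'/\phi$ is injective. Otherwise it would take an open set of values twice, contradicting (S6) at a value where $\Phi'$ is finite. An injective meromorphic function on $\mathbb C$ is a Möbius map. This contradicts $\theta(s)=\log s+O(1)$ and proves (S5).

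*Step 4: the sink.* Fix $n$ large and let $\mathcal S_v=\{y(k):k\in\mathcal K_0\}$. Up to a factor not depending on $k$, we have $q_{y(k)}=e^{\tau(k)\cdot h-\psi_k}$. The differences $\psi_k-\psi_{k'}$ are bounded, because the maximizers $h(k)$ are. Every exponential sum satisfies
$$\sum_{k\in\mathcal K_0}e^{-\psi_k}M(\tau(k))\,|\nabla\log M(\tau(k))-h(k)|\ge c\sum_{k\in\mathcal K_0}e^{-\psi_k}M(\tau(k)).$$
To see this, consider the $k$ with the largest $M(\tau(k))$. If the discrepancy there is at least 1, we are done. Otherwise the gradient there is bounded, so convexity makes all the $M(\tau(k))$ comparable, and (S5) applies.

This inequality says that the convex hull of the vectors
$$\Big(\frac{q_{y(k)}\,\{h-h(k)\}}{\sum_{k'}q_{y(k')}}\Big)_{k\in\mathcal K_0},\qquad h\in\mathbb R^p,$$
has distance at least $c$ from the origin. A separating hyperplane gives (S1) in the coordinates $h$, with bounded vectors. Returning to $\beta$ multiplies these vectors by the inverse of the map $x_i\mapsto\tilde\xi_i$, which is bounded.

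At $h=0$, both the probability of $y(k)$ and the determinant of the information in fine coordinates are bounded below. Hence $L_y\ge c/N$. Finally, the fitted coefficient of $d$ is $n+O(1)$, and the other fitted coefficients are bounded. ∎

**Proof of Lemma 4.** *Special directions.* Each prescribed ball has probability at least $c/N$, and each window has probability at most $C/N$. By the multinomial formula, each direction is special with probability bounded away from zero.

Directions with the same $v'$ have disjoint windows. The same formula shows that two of them are both special with probability $1+o(1)$ times the product of their probabilities. For fixed $v'$, the number of special directions therefore has standard deviation of smaller order than its mean. Summing over $v'$, the total number $Z$ satisfies $EZ\ge cN^K$ and $Z/EZ\to1$ in probability.

*Regularity.* Given that $v$ is special, the other observations are independent, with their law restricted to $|d|>3$. The density bound, Condition 1 and Markov's inequality show that (R1) fails with probability at most $C/\Lambda$.

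For (R2), write the restricted law as a mixture in which the uniform law on $\{3<|d|\le cN,\ |z'|\le c\}$ has weight at least $c$. For $8\le s\le cN$, this component supplies $\nu\ge cs$ observations with $|d_i|\le s$, except with probability $e^{-cs}$. Their signs are fair coin tosses, independent of the $z'_i$.

There are at most $(\nu+1)^K$ patterns $1\{H(z_i')>0\}$. By Hoeffding's inequality, all of them disagree with $1\{d_i>0\}$ at least $\nu/4$ times, except with probability $(\nu+1)^Ke^{-\nu/8}$. Summing over dyadic $s\ge\Lambda/2$ shows that (R2) fails with probability at most $C/\Lambda$.

*Smoothness.* The last $K$ coordinates of $\xi_i$ have density at least $c/\bar\sigma$ on a fixed cube about $0$, on which $\eta_i$ is bounded. This gives the lower bounds in (a) and (b) for the expectations of the sums.

For $\sigma\geq1$, the sum in (c) has expectation $m\int w(\eta)\eta f_v(\eta/\sigma)\,d\eta$, where $f_v$ is the density of $x_i\cdot v$. The function $f_v(s)$ is bounded, and by dominated convergence it is continuous at $(v_0,v',s)=0$. Since $w(\eta)\eta$ is odd, the expectation is at most $\kappa m/2$ in absolute value when $\varepsilon_0$ is small and $\sigma$ is large.

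On a block $\sigma_1\le\sigma\le2\sigma_1$ with $\sigma_1\ge1$, all summands and their derivatives in $(\log\sigma,h,\omega)$ are bounded by a multiple of
$$\exp(-\sigma_1|x_i\cdot v|/2+2\alpha|z_i'|).$$
For small $\alpha$, its first two moments are at most $C/\sigma_1$. This gives the upper bound in (a) in expectation. By Chebyshev's inequality on a finite net, all the sums lie within any prescribed multiple of $m$ of their expectations throughout the block, except with probability $O(1/m)$.

The range $\sigma\le1$ is handled in the same way, with envelope $C(1+|z_i|^5)$. For small $\omega$, (b) follows from (a) and $1-\cos s\ge s^2/2-s^4/24$. Summing over blocks, $v$ fails to be smooth with probability $O(1/m_0)=o(1)$.

The expected number of special directions that are not good is thus at most $\{C/\Lambda+o(1)\}EZ$. Markov's inequality completes the proof. ∎

**Proof of Lemma 5.** (i) At $\beta'=\beta+A^Th$, the penalized log-likelihood exceeds its value at $\beta$ by
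$$Q(h)=h\cdot A\{t(y)-\nabla F(\beta)\}-\mathrm{KL}(\beta,\beta')+\tfrac12\log\frac{\det I(\beta')}{\det I(\beta)}.$$
By (a) and convexity, $\mathrm{KL}(\beta,\beta')\ge cm\min(|h|^2,|h|)$.

First let $|h|\ge\alpha$. We show that the last term of $Q$ is at most $C\log\mathrm{KL}(\beta,\beta')$. For $\sigma\le1$ this holds because $m=N$ and $\sum|x_i|^2\le N^C$, by (R1).

For $\sigma>1$, let $y^v_i=1\{d_i>0\}$. By (a),
$$-\log P_\beta(y^v)\le Cm,\qquad|A\{t(y^v)-\nabla F(\beta)\}|\le Cm.\tag{S7}$$
Hence $-\log P_{\beta'}(y^v)\le\mathrm{KL}(\beta,\beta')+Cm(1+|h|)\le C\,\mathrm{KL}(\beta,\beta')$. The window contains a bounded number of observations. So Lemma 2 bounds the information at $\beta'$, in fine coordinates, by a power of $\mathrm{KL}(\beta,\beta')$. In these coordinates the determinant at $\beta$ is bounded below, which gives the required bound. Since $m\ge m_0\to\infty$, we conclude that $Q(h)<0$ for $|h|\ge\alpha$.

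For $|h|\le\alpha$, the log-determinant has bounded first and second derivatives, by (a) and $|w'|,|w''|\le w$. So $Q$ is strongly concave there with modulus $cm$, and $|\nabla Q(0)|\le C$. This gives the bounds on $h$ and $D$, and also $0\le\max Q\le C$. Finally, $\det I(\beta)\asymp m^p/\bar\sigma^2$.

(ii) We use the smoothing argument for non-lattice local limit theorems [18]. Let $\chi_0\not\equiv0$ be a real Schwartz function on $\mathbb R^K$ with $|\chi_0|\le1$ and compactly supported Fourier transform. For large $r$, the function $\chi(s)=(1-|s|^2/\kappa^2)\chi_0(rs)^2$ has positive integral and is at most $1\{|s|\le\kappa\}$. Its transform $\hat\chi$ has compact support. Take $C_\kappa$ so large that (b) covers $[-\pi,\pi]\times\operatorname{supp}\hat\chi$.

Let $Y=A\{t(y)-t^*\}$, whose first coordinate is an integer. By Fourier inversion, the probability in question is at least
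$$(2\pi)^{-p}\int_{|\omega_1|\le\pi}\hat\chi(\omega_2,\dots,\omega_p)\,E_\beta e^{i\omega\cdot Y}d\omega .$$
We have $|E_\beta e^{i\omega\cdot Y}|\le\exp[-\sum w(\eta_i)\{1-\cos(\omega\cdot\xi_i)\}]$. Rescale $\omega$ by $\sqrt m$. Then (b) gives an integrable bound, and (a) gives Lyapunov's condition. The expression therefore equals $\{1+o(1)\}(2\pi)^{-p/2}\det(\operatorname{Cov}Y)^{-1/2}\int\chi$, uniformly. This is at least $cm^{-p/2}$. ∎

**Proof of Proposition 1.** *Step 1: the path.* Choose $b$ as in the statement and, independently, $v$ uniformly among the good directions. Put $r_j=j\kappa$. In the *first stage*, $r_j\le N$ and $\sigma_j=r_j/N$. In the *second stage*, $\sigma_j=N/(2N-r_j)$, so that $m$ falls by $\kappa$ at each step. Let $J-1$ be the index at which $m$ reaches $m_0$. Write $\beta_j=\beta(\sigma_j)$, and let $A_j$ be the corresponding matrix.

Let $\nu_0$ be the integer nearest to the expected number of events, $\partial_1F(\beta_0)$. Keep $\nu_j=\nu_{j-1}$ unless this differs from $\partial_1F(\beta_j)$ by more than 1. In that case *reset* $\nu_j$ to the nearest integer. Put
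$$t^*_j=\nabla F(\beta_j)+\{\nu_j-\partial_1F(\beta_j)\}\,(1,-v_0,0),$$
and note that $A_j(1,-v_0,0)=e_1$. For $j<J$, draw $y^j$ from $P_{\beta_j}$ conditioned on the event of Lemma 5(ii), with $t^*=t_j^*$. Let $y^J$ be any element of $\mathcal S_v$.

*Step 2: the weights.* By (a), $|A_j\{\nabla F(\beta_{j+1})-\nabla F(\beta_j)\}|\le C\kappa$. So for $j<J-1$, Lemma 5(i) gives $D(y^j,y^{j+1})\le C\kappa^2/m$ without a reset, and $D(y^j,y^{j+1})\le C/m$ with one. Between resets, the expected number of events moves by at least $1/2$.

The first stage has $N/\kappa$ steps and $O(N)$ resets, so it contributes $O(1)$ to $\sum D$.

In the second stage, the derivative of the expected number of events in $\log\sigma$ is $\sum w(\eta_i)\eta_i$. By (c), a dyadic block of values of $m$ with $\sigma\ge C_\kappa$ has at most $1+C\kappa m$ resets. It has $O(m/\kappa)$ steps, and so contributes at most $C\kappa+C/m$. The blocks with $\sigma<C_\kappa$ contribute $O(1)$ in total.

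In the last step, both estimates are bounded in fine coordinates. By (S7), the two sufficient statistics differ by $O(m_0^2)$ in fine coordinates and by $O(m_0)$ in the original ones. Thus this step contributes $O(m_0^2)=o(\log N)$.

Altogether $\sum D\le C\kappa\log N+o(\log N)$, where $C$ depends only on $f$ and $\beta^\circ$. Let $r_*=R\sqrt N$, and choose
$$\rho_j=\frac{r_*}{(r_*+r_j)^2}\ \text{ in the first stage},\qquad\rho_j=\frac1{m\log N}\ \text{ in the second}.$$
Then $\sum\rho_j$ is bounded independently of $R$ and $N$. For small $\kappa$ we obtain $a_j\le C$ in the first stage and $a_j\le N^{1/10}$ throughout.

*Step 3: the overlap.* We verify (S2) with $\Gamma=Cr_*^{2-p}$. All increments of $t$ except the last are bounded. By Lemma 5,
$$P(y^j=y\mid b,v)\le C\bar\sigma_jL_y\,1\{\delta_y=\beta_j+A_j^Th\text{ for some }|h|\le C/m\}.$$
In the first stage the indicator requires $|\delta_y-\beta_j|\le C/N$. We bound the contributions to $\Gamma$ in four cases.

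- *Steps with $r_j\le r_*$.* There are $O(r_*)$ of them. For each, the indicator has probability $O(r_*^{-p})$ over $b$, and $1/\rho_j\le4r_*$. The contribution is $O(r_*^{2-p})$.
- *Steps with $r_*<r_j\le N$.* Fix $b$. The $u$-coefficient of $\beta_j$ increases by at least $\kappa/(2N)$ per step, so only $O(1)$ indices are possible. For each, $v$ must lie in a ball of radius $C/r_j$. This has probability $O(r_j^{-K})$, since at least $cN^K$ directions are good. As $K\ge2$, the contribution is $O(r_j^{2-K}/r_*)=O(r_*^{2-p})$.
- *The second stage.* Here $\delta_y=\sigma_j(1+h_2)v+(h_1,0,h_3,\dots,h_p)$. So $\delta_y$ determines $m$ up to $O(1)$ and $v$ up to $O(1/N)$, which leaves $O(1)$ pairs $(j,v)$. Since $\sigma_j/\rho_j=N\log N$, the contribution is $O(N^{1/10}m_0^2N^{1-K}\log N)$.
- *The sinks.* By Lemma 3, $\delta_y$ again determines $v$ up to $O(1/N)$, and $1/L_y\le CN$. The contribution is $O(N^{1/10}N^{1-K})$.

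The last two contributions are $O(N^{2-p+1/5})$. This is $o(r_*^{2-p})$ because $p\ge3$.

Finally, Lemma 5(i) at $\sigma=0$ gives
$$q_{y^0}(\beta)\ge cN^{-p/2}\frac{P_\beta(y^0)}{P_b(y^0)}\ge cN^{-p/2}\exp\{-\mathrm{KL}(b,\beta)-C|\beta-b|\}.$$
Since $r_*^{p-2}N^{-p/2}=R^{p-2}/N$, Lemma 1 proves the proposition. ∎

**Proof of Lemma 6.** With probability tending to one, $I(\beta)/N$ is close to its expectation uniformly near $\beta^\circ$, and $\sum|x_i|^4\le CN$. This gives the central limit theorem for $S$.

Put $T=|t(y)-\nabla F(\beta^\circ)|$. The penalty has bounded gradient near $\beta^\circ$, and nowhere exceeds its value at $\beta^\circ$ by more than $C\log N$. As in Lemma 5(i), it follows that $|\delta_y-\beta^\circ|\le C(1+T)/N$ whenever $T\le cN$. The stated expansion then follows from the score equation.

By Hoeffding's inequality, $T/\sqrt N$ has sub-Gaussian tails, and $T>cN$ has probability at most $Ce^{-cN}$. For uniform integrability it therefore suffices to show that $\max_y|\delta_y|\le N^C$.

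Comparison with $\beta=0$ gives $\det I(\delta_y)\ge4^{-N}\det I(0)$. By the Cauchy–Binet formula, some $p$ linearly independent rows satisfy $\prod w(x_i\cdot\delta_y)\ge4^{-N-p}$. For these rows, $|x_i\cdot\delta_y|\le CN$. Condition 1 implies $P(|x_i\cdot e|\le s)\le C\sqrt s$ uniformly over unit vectors $e$. By a union bound, with probability tending to one, every row has distance at least $N^{-C}$ from the span of any $p-1$ others. Then all $p\times p$ submatrices of the design have inverses of norm at most $N^C$, and the bound follows. ∎

**Proof of Theorem 1.** We work on the events of Lemmas 4 and 6. This suffices because $\Lambda$ is arbitrary.

For $K=1$, take one sink and put $g_y=s\mathbf B^{-1}U_y/L_y$ on it and $g_y=0$ elsewhere. By (S1), $\Delta(g,\beta)\le\sum_{\mathcal S}q_y\{s^2|U_y|^2/(c_BL_y)-2s\}$. For small $s>0$ this is negative for all $\beta$.

Now let $K\ge2$, fix a large $R$, and write $\beta=\beta^\circ+h/\sqrt N$. The constants below do not depend on $R$.

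*Step 1: truncating the James–Stein rule.* For $r\le R$ put
$$\varphi(r)=\min\{r^2,\ p-2,\ (p-2)R^{1/4}r^{-1/2}\}.$$
Let $\varphi$ fall linearly to zero on $[R,2R]$ and vanish afterwards. Define $\gamma(s)=-\varphi(|s|)s/|s|^2$ and $g_1=(N\mathbf B)^{-1/2}\gamma(S)$.

By Lemma 6 and Gaussian integration by parts, $N\Delta(g_1,\beta)$ converges, uniformly for bounded $h$, to a normal expectation of
$$|\gamma|^2+2\operatorname{div}\gamma=\frac{\varphi^2-2(p-2)\varphi-2r\varphi'}{r^2},\qquad r=|s|.$$
This expression is non-positive for $r<R$ and at most $CR^{-9/4}$ elsewhere. Hence, for $h$ in any bounded set and $N$ large,
$$N\Delta(g_1,\beta)\le CR^{-9/4}.\tag{S8}$$
Since $g_1$ vanishes for $|S|>2R$, the form of $P_\beta/P_{\beta^\circ}$ also gives, for every $h$,
$$N\Delta(g_1,\beta)\le C(R+|h|)\exp\{C_1R|h|-\mathrm{KL}(\beta^\circ,\beta)\}.\tag{S9}$$

*Step 2: covering the loss.* Take $g_0$ from Proposition 1, with $C_3R$ in place of $R$ and $C_3$ chosen below. If $|h|\le C_3R$, the values of $b$ within $N^{-1/2}$ of $\beta$ give
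$$N\Delta(g_0,\beta)\le-cR^{-2}.\tag{S10}$$

If $|h|>C_3R$, use instead the values $b=\beta^\circ+h'/\sqrt N$ with $h'$ within distance 1 of $C_2Rh/|h|$. We have the identity
$$\mathrm{KL}(b,\beta)=\mathrm{KL}(\beta^\circ,\beta)+\mathrm{KL}(b,\beta^\circ)-\{\nabla F(b)-\nabla F(\beta^\circ)\}\cdot(\beta-\beta^\circ).$$
The inner product equals $h^T\{\mathcal I+o(1)\}h'$, which is at least $(C_1+2)R|h|$ if $C_2$ is large. Next choose $C_3\ge C_2+1$ so large that $\mathrm{KL}(b,\beta^\circ)+C|\beta-b|\le R|h|$ for large $N$. Then
$$N\Delta(g_0,\beta)\le-cR^{-2}\exp\{(C_1+1)R|h|-\mathrm{KL}(\beta^\circ,\beta)\}.\tag{S11}$$

Compare (S8) with (S10), and (S9) with (S11). For every $\beta$ we obtain
$$\Delta(g_0,\beta)<0,\qquad\Delta(g_1,\beta)\le C_4R^{-1/4}|\Delta(g_0,\beta)|.$$

*Step 3: the estimator.* Take $R$ so large that $\vartheta=2C_4R^{-1/4}<1$, and set
$$\delta^*=\delta+(1-\vartheta)g_1+\vartheta g_0 .$$
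By convexity, its excess MSE is at most $-C_4R^{-1/4}|\Delta(g_0,\beta)|<0$. This is statement 1.

For all outcomes, $\sqrt N|g_1|\le C$ and $\sqrt N|\delta+g_1-\delta^{JS}|\le CR^{-1/2}$. Since $\delta+g_0$ has smaller MSE than $\delta$, the triangle inequality gives $E_\beta\,g_0^T\mathbf Bg_0\le4\,\mathrm{MSE}(\beta,\delta)$. By Lemma 6 this is at most $C/N$ for $|h|\le R_0$. Thus $NE_\beta|\delta^*-\delta^{JS}|^2\le CR^{-1/2}$, which is at most $\varepsilon$ for large $R$. ∎

**Proof of Corollary 1.** Let $X\sim\chi^2_p$. By Lemma 6, $N\,\mathrm{MSE}(\beta^\circ,\delta)\to p$ and
$$N\,\mathrm{MSE}(\beta^\circ,\delta^{JS})\to E\frac{(X-p+2)_+^2}{X}<E\frac{(X-p+2)^2}{X}=2.$$
Apply Theorem 1 with a small $\varepsilon$. ∎

**Proof of Theorem 2.** The $p$ group logits are an invertible linear function of $\beta$, and $\det I$ is proportional to the product of their weights $w$. For a group with $s$ events among $m$ subjects, FC therefore estimates the logit by $\log\{(s+\frac12)/(m-s+\frac12)\}$.

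The Landau distribution has Laplace transform $r^r$ for $r>0$ [14, §4]. Hence there are independent positive variables $V,V'$ with $EV^r=EV'^r=r^r$. Reweight their joint law by $(VV')^{1/2}(V+V')^m$ and normalize. Take the resulting law of $\log(V/V')$ as the prior of the logit.

The likelihood is $V^sV'^{\,m-s}/(V+V')^m$. So under the posterior, $V$ and $V'$ are independent, with their original laws reweighted by $V^{s+1/2}$ and $V'^{\,m-s+1/2}$. Differentiating $r\log r$ shows that, after reweighting by $V^r$, $\log V$ has mean $1+\log r$ and variance $1/r$. The posterior mean of the logit is therefore the FC estimate. The prior is a finite mixture of these posteriors, so it has finite second moments.

Use these priors independently across groups, and call the induced prior for $\beta$ $\Pi$. Then $\delta$ is the posterior mean of $\beta$, and for any estimator $\delta'$,
$$\int\{\mathrm{MSE}(\beta,\delta')-\mathrm{MSE}(\beta,\delta)\}\,d\Pi(\beta)=E\,(\delta'-\delta)^T\mathbf B(\delta'-\delta).$$
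Every outcome has positive probability, so the right side is positive unless $\delta'=\delta$ almost surely. ∎
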